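# LOCAL POLICY ITERATION WITH A NEARLY SMALLEST TRUNCATION SET FOR MDPS WITH INFINITE STATE SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local policy iteration improves a policy on a finite subset of a countable-state Markov decision process (MDP). Tang, Glynn, and Zheng bound the resulting loss, but their bound need not vanish as the subset grows. We first find the sharp form of that bound. We then let the algorithm select its own subset from the exit law used by COSIMLA. At a given start state it reaches any prescribed accuracy. On every MDP, its subset is within an explicit constant factor of the smallest one that certifies a comparable accuracy under a looser bound on the unexplored rewards. Such slack is necessary, and the factor is optimal up to rounding among deterministic methods. A randomized version runs in time nearly linear in the size of that smallest subset.

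## 1 INTRODUCTION

Policy iteration solves a discounted MDP by alternating policy evaluation with greedy improvement. Neither step can be completed when the state space is infinite. Tang et al. (2024) therefore improve the policy only on a finite set $B$, and evaluate it by the COSIMLA method of Zheng et al. (2022). Write $\gamma$ for the discount factor and $H=1/(1-\gamma)$. They prove convergence at rate $\gamma$ to a locally optimal policy. Their Theorem 4 bounds the distance between its Q-function and the optimal one by $\gamma^2\delta H^2$, provided the initial policy is myopic outside $B$. Here $\delta$ measures how strongly actions affect transitions outside $B$. This bound need not improve when $B$ is enlarged, and it does not say which states $B$ should contain.

Many algorithms grow such a set. The envelope method (Dean et al. 1995) and LAO* (Hansen and Zilberstein 2001) alternate expansion with dynamic programming. Barto et al. (1995) and McMahan et al. (2005) expand along simulated trajectories, and Lee et al. (2017) give a convergent simplex method for countable MDPs. Křetínský and Meggendorfer (2020) sample sets that every policy is unlikely to leave, and show that finding a smallest one is NP-hard. Bounds in terms of near-optimal nodes are known for planning trees (Buşoniu and Munos 2012) and for deterministic graphs (Leurent and Maillard 2020). For deterministic shortest paths, A* can be compared with every admissible algorithm on each instance (Dechter and Pearl 1985). We know of no earlier constant-factor comparison of this kind for stochastic MDPs.

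Our main result, Theorem 5, is such a comparison. Let the rewards lie in $[0,1]$. Our algorithm returns a policy with loss at most $\epsilon$ at the start state. On every MDP, it reads at most

$$R=\frac{\lambda}{\lambda-1-\theta}$$

times as many states as any method that guarantees loss $\theta\epsilon$ for rewards in $[0,\lambda]$, whenever $\lambda>1+\theta$. For example, $\lambda=3$ and $\theta=1$ give $R=3$. The factor does not depend on $\gamma$, $\epsilon$, the number of actions, or the number of successors. No recurrence assumption is needed.

Theorem 6 shows that no deterministic method exploring from the start state has a factor below $\lceil R\rceil-1$, and that no uniform factor exists when $\lambda\le1+\theta$. Theorem 7 obtains almost the same factor in nearly linear time. Comparison with the cheapest certificate follows Charikar et al. (2002), and comparison with a handicapped competitor follows Sleator and Tarjan (1985).

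Section 2 gives the setting, and Section 3 sharpens the known results for a fixed set. Section 4 presents the main theorem and the lower bound. Section 5 treats running time, and Section 6 concludes. All proofs are in Appendix A.

## 2 PROBLEM SETTING FOR MDP AND LOCAL POLICY ITERATION

The state space $S$ is countable, the action set $A$ has $K\ge2$ elements, and $r(s,a)\in[0,1]$. Each transition law $P(\cdot|s,a)$ has finite support, and $\gamma\in(0,1)$. Policies are deterministic and stationary. We write $V^\pi,Q^\pi$ for the value function and Q-function of $\pi$, and $V^*,Q^*$ for the optimal ones. The norm $\|\cdot\|$ is the supremum norm.

For bounded $F:S\to\mathbb R$, put

$$P_aF(s)=\sum_yP(y|s,a)F(y),\qquad \mathcal TF(s)=\max_a\{r(s,a)+\gamma P_aF(s)\}.$$

The operators $P_\pi$ and $\mathcal T_\pi$ use the action $\pi(s)$. A policy is *greedy* for $F$ if $\mathcal T_\pi F=\mathcal TF$. A bounded function $F$ with $F\ge\mathcal TF$ on $S$ is a *supersolution*. The distance between two actions at $s$ is

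$$\operatorname{tv}_s(a,b)=\tfrac12\sum_y|P(y|s,a)-P(y|s,b)|.$$

Fix a policy $\pi_0$ and a finite set $B$. *Local policy iteration* takes $\pi_{k+1}$ greedy for $V^{\pi_k}$ on $B$ and equal to $\pi_0$ elsewhere. Let $\tilde V_B,\tilde Q_B$ be the value function and Q-function of a policy that is optimal among those equal to $\pi_0$ outside $B$.

Fix a start state $x$. For a policy $\pi$, let $T=\inf\{t\ge0:X_t\notin B\}$ and

$$\mu(y)=\mathbb E_x^\pi[\gamma^T;\,T<\infty,\ X_T=y],\qquad p=\sum_y\mu(y). \tag{1}$$

If $p>0$, we call $q=\mu/p$ the *exit law*. If the chain is killed with probability $1-\gamma$ per step, then $q$ is the law of the exit state given that exit precedes killing. COSIMLA starts its simulated paths from this conditional law. Computing it takes one linear system of order $|B|$.

## 3 LOCAL POLICY ITERATION ON A FIXED SET

### 3.1 The Uniform Error and the Convergence Rate

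Call $\pi_0$ *myopic* at $s$ if $\pi_0(s)$ maximizes $r(s,\cdot)$.

**Theorem 1** Suppose that $\pi_0$ is myopic outside $B$, and that $\operatorname{tv}_s(a,\pi_0(s))\le\delta\le1$ for all $s\notin B$ and $a\in A$. Then

$$\|Q^*-\tilde Q_B\|\le\frac{\gamma^2\delta H^2}{1+\gamma\delta H}.$$

For each $\gamma$ and $\delta$, there is an MDP in which equality holds for every finite $B$.

This divides the bound of Tang et al. (2024, Theorem 4) by $1+\gamma\delta H$. The proof separates the common part of two transition laws, as Lobel and Parr (2024) do for the simulation lemma. Jiang et al. (2016) use action variation to bound the loss from shallow planning. The same separation improves the convergence rate.

**Theorem 2** Let $\delta_B=\max_{s\in B}\max_{a,b}\operatorname{tv}_s(a,b)$ and $h=1+\gamma\delta_BH\le H$. Then

$$\|\tilde V_B-V^{\pi_{k+1}}\|\le(1-1/h)\,\|\tilde V_B-V^{\pi_k}\|.$$

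Moreover, $V^{\pi_k}=\tilde V_B$ for all $k\ge|B|(K-1)\max\{1,\lceil h\log h\rceil\}$.

When $\delta_B=1$, these are the rate $\gamma$ and the iteration bound of Scherrer (2016). The termination proof adapts the action-elimination argument of Ye (2011), Hansen et al. (2013), and Scherrer (2016).

### 3.2 The Error at a Start State

By the equality case of Theorem 1, finite sets cannot in general make the uniform error small. We therefore study the error at $x$. This also covers a Q-value $Q^*(s,a)$: take for $x$ a new state whose actions all copy $(s,a)$.

A *baseline* is a bounded function $\ell$ and a constant $D>0$ satisfying

$$\ell\le\mathcal T_{\pi_0}\ell,\qquad \mathcal T\ell\le\ell+(1-\gamma)D. \tag{2}$$

The *standard baseline* $\ell=0$, $D=H$ is valid for every $\pi_0$. If the hypotheses of Theorem 1 hold at all states with $\delta>0$, then $\ell=V^{\pi_0}$, $D=\gamma\delta H^2$ is another baseline. We assume that $\ell$ can be evaluated exactly.

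For $\beta\ge0$, let $W_B^\beta$ be the unique bounded solution of

$$W=\mathcal TW\ \text{ on }B,\qquad W=\ell+\beta D\ \text{ outside }B.$$

It can be computed by local policy iteration after making each outside state absorbing with reward $(1-\gamma)(\ell+\beta D)$. Theorem 2 applies, since its proof needs only bounded rewards. Let $\hat\pi_B$ be greedy for $W_B^0$ on $B$ and equal to $\pi_0$ elsewhere. The following bracket is standard in heuristic search.

**Lemma 3** For $\beta\ge1$, the function $W_B^\beta$ is a supersolution, and

$$\ell\le W_B^0\le V^{\hat\pi_B}\le\tilde V_B\le V^*\le W_B^\beta.$$

If $\pi$ is greedy for $W_B^\beta$ on $B$, then $W_B^\beta(x)-W_B^0(x)\le\beta Dp$, with $p$ as in (1).

## 4 LOCAL POLICY ITERATION WITH A SELF-SELECTED SET

### 4.1 The Smallest Adequate Set

**Definition 1** For $\lambda\ge1$ and $\eta\ge0$, let

$$N_\lambda(\eta)=\min\{|B|:\ B\text{ finite},\ W_B^\lambda(x)\le V^*(x)+\eta\},$$

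with $\min\emptyset=\infty$.

The minimizing set may be chosen with full knowledge of the MDP. If $\eta>0$, then $N_\lambda(\eta)$ is finite: apply Lemma 3 to the states reachable in $t$ steps, where $\lambda D\gamma^t\le\eta$.

**Definition 2** To *read* a state is to obtain its rewards and transition laws. A method, possibly randomized, is *$(\lambda,\eta)$-sound* if the following holds on every MDP with rewards in $[0,\lambda]$. It stops with probability one, and whenever it stops it returns a policy $\pi$ with $V^\pi(x)\ge V^*(x)-\eta$.

**Proposition 4** Use the standard baseline. If a $(\lambda,\eta)$-sound method stops after reading the set $B$, then $W_B^\lambda(x)-W_B^0(x)\le\eta$. In particular, $|B|\ge N_\lambda(\eta)$.

### 4.2 The Algorithm and Its Guarantee

**Algorithm 1: Local Policy Iteration with Exit Selection**

> **Input:** start state $x$, accuracy $\epsilon>0$, and a baseline. Set $B=\emptyset$ and $c\equiv0$.
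>
> 1. Compute $W_B^0$ and $W_B^1$ by local policy iteration.
> 2. If $W_B^1(x)-W_B^0(x)\le\epsilon$, stop.
> 3. Compute the exit law $q$ of a policy greedy for $W_B^1$ on $B$.
> 4. Select a state $y$, using the same one of these rules throughout.
>    - **(S)** Draw $y$ from $q$.
>    - **(D)** Add $\alpha q$ to $c$, with the least $\alpha\ge0$ for which some $y$ with $q(y)>0$ has $c(y)=1$. Select such a $y$.
> 5. Add $y$ to $B$ and return to step 1.
>
> **Output:** $B$ and $\hat\pi_B$.

The optimistic outer loop is that of LAO*. Rules (S) and (D) are analogues of the vertex-cover rules of Pitt (1985) and of Bar-Yehuda and Even (1981), respectively.

**Theorem 5 (Main theorem)** On every MDP, Algorithm 1 stops (almost surely under rule (S)), and

$$V^*(x)-\tilde V_B(x)\le V^*(x)-V^{\hat\pi_B}(x)\le\epsilon.$$

Simultaneously for all $\theta\ge0$ and $\lambda>1+\theta$, rule (D) gives

$$|B|\le\frac{\lambda}{\lambda-1-\theta}\,N_\lambda(\theta\epsilon). \tag{3}$$

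Under rule (S), the same bound holds for $\mathbb E|B|$.

The algorithm does not use $\lambda$ or $\theta$. With the standard baseline it reads only the states of $B$. Proposition 4 then gives the comparison stated in the introduction.

**Remark 1** A drift condition bounds $N_\lambda(\eta)$. Suppose that a bounded $f\ge0$ satisfies $f(x)\le\eta$ and

$$\gamma P_af(s)\le f(s)+V^*(s)-Q^*(s,a)\quad\text{for all }(s,a).$$

Then $V^*+f$ is a supersolution, so $N_\lambda(\eta)\le|\{s:f(s)<\lambda D\}|$. Thus an action may drive the chain outward as long as it is correspondingly suboptimal. The algorithm does not need to know $f$.

**Remark 2** The selection rule matters. Take zero rewards, identical actions, the standard baseline, and $\epsilon=H/2$. Let $x$ lead to an infinite path with probability $1/6$, and to each of ten absorbing states with probability $1/12$. Then $N_3(\epsilon)\le11$, so rule (D) reads at most 33 states. Always adding the most probable exit reads about $H\log2$ states when $H$ is large. Adding all exits is also arbitrarily wasteful, as one sees by replacing the path with many states that share the mass $1/6$.

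### 4.3 The Factor Cannot Be Substantially Reduced

Call a method *exploring* if it reads only $x$ and successors of states already read. Algorithm 1 with the standard baseline is exploring and $(1,\epsilon)$-sound.

**Theorem 6** Use the standard baseline. Fix $\lambda\ge1$, $\theta\ge0$, $\bar\epsilon\in(0,1)$, a positive integer $m$ with $m(\lambda-1-\theta)<\lambda$, and $0<C<m$. Let $\gamma$ be sufficiently close to 1, let $K$ be sufficiently large, and put $\epsilon=\bar\epsilon H$. For every exploring $(1,\epsilon)$-sound method, there is an MDP on which it reads

- more than $C\,N_\lambda(\theta\epsilon)$ states, if it is deterministic;
- more than $(C/4)\,N_\lambda(\theta\epsilon)$ states in expectation, if it is randomized.

When $\lambda>1+\theta$, the best deterministic factor valid for all $\gamma$ and $K$ therefore lies in $[\lceil R\rceil-1,R]$. When $\lambda\le1+\theta$, every $m$ is allowed, so no such factor is finite.

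## 5 NEARLY LINEAR RUNNING TIME

Algorithm 1 solves two finite MDPs for each added state. We now avoid these solves. Two difficulties arise. Exit is rare, so direct simulation is slow. Also, the exit probabilities needed for importance sampling can rise and fall as the greedy policy changes. We handle both by maintaining several optimistic value functions. Each changes monotonically, and their differences serve as importance weights.

Use the standard baseline, let $0<\epsilon<H$, and fix $\xi\in(0,1]$. Inside the algorithm, divide all rewards by $H$ and put $\bar\epsilon=\epsilon/H$. Define

$$J=2+\lceil\log_2(1/\bar\epsilon)\rceil,\quad \Delta=\frac\xi J,\quad d=\Big\lceil H\log\frac{32}{\xi\Delta\bar\epsilon}\Big\rceil,\quad \zeta=\frac{\xi}{20d},\quad \beta_i=1+i\Delta.$$

The algorithm maintains functions $L,U_0,\dots,U_J$, initially $L\equiv0$ and $U_i\equiv\beta_i$. A *backup* at $s$ replaces $F(s)$ by $\mathcal TF(s)$ for all of these functions $F$ at once. For $0\le i<J$, put

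$$w_i=(U_{i+1}-U_i)/\Delta,\qquad \phi_i=w_i+\bar\epsilon.$$

A state $s\in B$ is *stale* if $U_i(s)-\mathcal TU_i(s)>\zeta\Delta\phi_i(s)$ for some $i<J$.

**Algorithm 2: Exit Selection with Lazy Backups**

> **Input:** $x$, $\epsilon$, $\xi$. Set $B=\emptyset$.
>
> 1. Back up stale states until none remains.
> 2. If $U_0(x)-L(x)\le\bar\epsilon$, stop.
> 3. Choose $1\le i<J$ with $w_i(x)\le2w_{i-1}(x)$. Let $\pi$ be greedy for $U_i$ on $B$.
> 4. Start a walk at $x$. From $s\in B$, move to $y$ with probability
> $$\frac{\gamma P(y|s,\pi(s))\,\phi_i(y)}{(1+\zeta)\,\phi_i(s)},$$
> and fail with the remaining probability. Fail also if the walk is still in $B$ after $d$ steps. If it leaves $B$ at step $t$, accept its exit state with probability $(1+\zeta)^{t-d}$. Repeat until a state is accepted.
> 5. Add that state to $B$ and return to step 1.
>
> **Output:** $B$, and the policy $\hat\pi$ that is greedy for $L$ on $B$ and equals $\pi_0$ elsewhere.

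Backups triggered by residuals go back to Moore and Atkeson (1993). Walks weighted by a difference of bounds appear in McMahan et al. (2005).

**Theorem 7** Suppose that every state–action pair has at most $M$ successors. Algorithm 2 is well defined and stops almost surely. In the original units,

$$V^*(x)-\tilde V_B(x)\le V^*(x)-V^{\hat\pi}(x)\le\epsilon.$$

For all $\theta\ge0$ and $\lambda>(1+\xi)(1+\theta)$,

$$\mathbb E|B|\le\frac{\lambda}{\lambda-(1+\xi)(1+\theta)}\,N_\lambda(\theta\epsilon).$$

With unit cost for arithmetic, dictionary access, and uniform random numbers, the expected running time is

$$O\!\left(\mathbb E|B|\cdot KM\log(2K)\cdot H\,\xi^{-2}\log^5\frac{2H}{\xi\epsilon}\right).$$

**Remark 3** For fixed $\lambda,\theta,\xi$, the expected time is $N_\lambda(\theta\epsilon)KMH$ times logarithmic factors. Up to those factors, this is the usual bound for value iteration on the best set, had that set been supplied in advance.

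## 6 CONCLUSION

We have found the sharp uniform error of local policy iteration, and shown that the COSIMLA exit law selects a nearly smallest set for any accuracy at a start state. The size factor is optimal up to rounding for deterministic exploring methods. A randomized algorithm nearly attains it in nearly linear time.

The comparison concerns methods whose answers are always valid. Monte Carlo estimators that may err, such as those of Beck et al. (2025), are outside its scope. The exact factor for randomized sound methods remains open.

## A PROOFS OF THEOREMS

We use the following comparison principle. Let $B\subseteq S$ be arbitrary, and let $F,G$ be bounded. If $F\le\mathcal TF$ and $G\ge\mathcal TG$ on $B$, and $F\le G$ outside $B$, then $F\le G$ everywhere. Indeed, $\|(F-G)_+\|\le\gamma\|(F-G)_+\|$. The same holds with $\mathcal T_\pi$ in place of $\mathcal T$.

Also, if a bounded $F$ satisfies $F\le\gamma P_\pi F$ on $B$, then iterating up to time $T\wedge t$ and letting $t\to\infty$ gives

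$$F(x)\le\sum_y\mu(y)F(y). \tag{4}$$

### A.1 Proof of Theorem 1

Let $e=V^*-\tilde V_B$, so that $0\le e\le H$. Fix $s$ and an optimal action $a$ at $s$. If $s\in B$, then $\tilde V_B(s)\ge r(s,a)+\gamma P_a\tilde V_B(s)$, which gives $e(s)\le\gamma\|e\|$.

If $s\notin B$, the pointwise minimum of $P(\cdot|s,a)$ and $P(\cdot|s,\pi_0(s))$ has mass $1-\delta'$ with $\delta'\le\delta$. Since $\pi_0$ is myopic at $s$,

$$e(s)\le\gamma\big(P_aV^*-P_{\pi_0}\tilde V_B\big)(s)\le\gamma(1-\delta')\|e\|+\gamma\delta'H.$$

In both cases $e(s)\le\gamma(1-\delta)\|e\|+\gamma\delta H$. Hence $\|e\|\le\gamma\delta H^2/(1+\gamma\delta H)$. The bound follows from $(Q^*-\tilde Q_B)(s,a)=\gamma P_ae(s)$.

For equality, take infinitely many disjoint pairs of states $(b_j,b'_j)$. State $b'_j$ is absorbing with reward 1. All rewards at $b_j$ are zero. The action $\pi_0(b_j)$ stays at $b_j$. Every other action moves to $b'_j$ with probability $\delta$ and otherwise stays. A finite $B$ misses some $b_j$. There $\tilde V_B(b_j)=0$ and $V^*(b_j)=\gamma\delta H^2/(1+\gamma\delta H)$, so equality holds at $(b_j,\pi_0(b_j))$. □

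### A.2 Proof of Theorem 2

Put $e_k=\tilde V_B-V^{\pi_k}$ and $\Gamma(s,a)=\tilde V_B(s)-\tilde Q_B(s,a)$. Comparison gives $0\le e_{k+1}\le e_k$. Moreover,

$$e_k(s)=\Gamma(s,\pi_k(s))+\gamma P_{\pi_k}e_k(s), \tag{5}$$

where the first term is nonnegative on $B$ and zero outside $B$.

Let $s\in B$ and $a=\pi_{k+1}(s)$, and choose $b$ with $\Gamma(s,b)=0$. Greediness gives

$$\Gamma(s,a)\le\gamma(P_b-P_a)e_k(s)\le\gamma\delta_B\|e_k\|. \tag{6}$$

Let $\nu$ be the pointwise minimum of $P(\cdot|s,a)$ and $P(\cdot|s,b)$. Its mass is at least $1-\delta_B$. By (5) and the first inequality in (6),

$$\begin{aligned}
e_{k+1}(s)&\le\gamma P_be_k(s)-\gamma P_a(e_k-e_{k+1})(s)\\
&\le\gamma\big(P_be_k(s)-\nu e_k\big)+\gamma\nu e_{k+1}\\
&\le\gamma\delta_B\|e_k\|+\gamma(1-\delta_B)\|e_{k+1}\|.
\end{aligned}$$

The last step uses $\|e_{k+1}\|\le\|e_k\|$. The final bound also holds outside $B$, where $e_{k+1}(s)\le\gamma\|e_{k+1}\|$. Rearranging gives contraction with factor $\rho=1-1/h$.

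Suppose $e_k\ne0$. By (5), some pair $(s,a)$ with $s\in B$ and $a=\pi_k(s)$ has $\|e_k\|\le H\Gamma(s,a)$. If $\pi_{k+j}$ uses this pair for some $j\ge1$, then (6) and the contraction imply

$$1\le\gamma\delta_BH\rho^{j-1}=h\rho^j<h\exp(-j/h).$$

Thus $j<h\log h$. Until $e_k=0$, each block of $\max\{1,\lceil h\log h\rceil\}$ iterations therefore permanently removes a new pair with $\Gamma>0$. There are at most $|B|(K-1)$ such pairs. □

### A.3 Proofs of Lemma 3 and Proposition 4

By (2) and comparison, $\ell\le W_B^0$. Outside $B$ we then have $W_B^0=\ell\le\mathcal T_{\pi_0}\ell\le\mathcal T_{\pi_0}W_B^0$. Thus $W_B^0\le\mathcal T_{\hat\pi_B}W_B^0$ on $S$, and $W_B^0\le V^{\hat\pi_B}\le\tilde V_B\le V^*$.

For $\beta\ge1$, (2) shows that $u=\ell+\beta D$ is a supersolution, so $W_B^\beta\le u$. Outside $B$, it follows that $\mathcal TW_B^\beta\le\mathcal Tu\le u=W_B^\beta$. Hence $W_B^\beta$ is a supersolution and dominates $V^*$. Applying (4) to $W_B^\beta-W_B^0$ completes the proof of Lemma 3.

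For Proposition 4, fix a run that reads $B$ and returns $\pi$. Make every unread state absorbing. At each such state, give the action of $\pi$ reward 0 and every other action reward $\lambda$. With the same random choices, the method has the same run on this new MDP. Its optimal value at $x$ is $W_B^\lambda(x)$, while $\pi$ has value at most $W_B^0(x)$. Soundness gives the first claim. The second follows from $W_B^0\le V^*$ in the original MDP. □

### A.4 Proof of Theorem 5

Fix $\lambda>1+\theta$ with $N_\lambda(\theta\epsilon)<\infty$, and let $B^*$ attain this minimum. Put $g=W_{B^*}^\lambda$. By Lemma 3, $g$ is a supersolution and $g\ge\ell$. It equals $\ell+\lambda D$ outside $B^*$.

Consider a round in which the algorithm does not stop. Let $\pi$ be the policy of step 3, with $\mu$ and $p$ as in (1). Lemma 3 gives $Dp>\epsilon$, so $q$ is defined. On $B$ we have $W_B^1=\mathcal T_\pi W_B^1$ and $g\ge\mathcal T_\pi g$. Thus (4) applies to $W_B^1-g$:

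$$W_B^1(x)-g(x)\le\sum_y\mu(y)\big(\ell(y)+D-g(y)\big)\le Dp-\lambda D\big(p-\mu(B^*)\big).$$

The left side is at least $V^*(x)-g(x)\ge-\theta\epsilon\ge-\theta Dp$. Dividing by $\lambda Dp$ gives

$$q(B^*)\ge\frac{\lambda-1-\theta}{\lambda}=\frac1R. \tag{7}$$

Under rule (D), we always have $c\le1$, and $c=1$ on $B$. By (7), at least a fraction $1/R$ of each increment of $c$ falls in $B^*$. At all times, therefore,

$$|B|\le\sum_{y\in S}c(y)\le R\sum_{y\in B^*}c(y)\le R|B^*|.$$

Under rule (S), each round adds a new element of $B^*$ with conditional probability at least $1/R$. Let $\tau$ be the total number of additions. Then $\mathbb E\min\{\tau,k\}\le R|B^*|$ for all $k$, so $\mathbb E\tau\le R|B^*|$.

Since $N_3(\epsilon)<\infty$, these bounds prove termination. The stopping rule and Lemma 3 give the accuracy claim. □

### A.5 Proof of Theorem 6

**The instances.** The hypothesis on $m$ says that $\lambda(1-1/m)<1+\theta$. Choose $\omega\in(\bar\epsilon,1)$ close enough to $\bar\epsilon$ that $\lambda(1-1/m)\omega<\omega+\theta\bar\epsilon$. For all $\gamma$ close to 1,

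$$\omega\gamma^{m+1}>\bar\epsilon,\qquad \lambda(1-1/m)\omega\le\omega\gamma^{m+1}+\theta\bar\epsilon. \tag{8}$$

Each action $a$ at $x$ has a *group* of $m$ paths, with states $(a,i,t)$ for $1\le i\le m$ and $t\ge1$. Action $a$ moves to each $(a,i,1)$ with probability $\omega/m$, and otherwise to an absorbing state $o$. Away from $x$, all actions coincide. An *ordinary* state $(a,i,t)$ moves to $(a,i,t+1)$. All rewards are zero and all path states are ordinary, with these exceptions:

- In one *good* group $a^*$, every state $(a^*,i,m+1)$ is absorbing with reward 1.
- In every other group $a$, one state $(a,i_a,1)$, the *trap*, is absorbing with reward 0.

Then $V^*(x)=\omega\gamma^{m+1}H>\epsilon$. Let $B^*$ contain $x$, $o$, the traps, and the first $m+1$ states of each good path. By (8),

$$W_{B^*}^\lambda(x)=\max\{V^*(x),\ \gamma\lambda(1-1/m)\omega H\}\le V^*(x)+\theta\epsilon.$$

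Hence

$$N_\lambda(\theta\epsilon)\le K+1+m(m+1). \tag{9}$$

If a $(1,\epsilon)$-sound method reads $B$ and stops, Proposition 4 gives $W_B^0(x)\ge V^*(x)-\epsilon>0$. It must therefore read a state with reward 1. We may assume that no state is read twice. For an exploring method, the $j$th state read in a group has depth $t\le j$.

**Deterministic methods.** An adversary answers the first $m-1$ reads in each group as ordinary. When the $m$th read is requested, it fixes the group. The last group to be fixed is declared good. In every other group, the trap is placed on a path untouched by the first $m-1$ reads.

These answers are consistent with a member of the family, even if some groups are never fixed. A reward is found only after all groups are fixed. So the method reads at least $Km$ states.

**Randomized methods.** Choose $a^*$ and all $K$ indices $i_a$ independently and uniformly. Run the method, with the same random choices, on the auxiliary MDP in which every group has its trap and none is good. Call a group *resolved* once its trap or one of its states of depth $m+1$ is read. The two runs make the same requests until $a^*$ is resolved, and the real run cannot stop earlier. The auxiliary run is independent of $a^*$.

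In the auxiliary run, give a resolved group potential 1. Give an unresolved group with $j$ reads potential $\min\{j/m,1\}$. If $j<m$, its trap is conditionally uniform over at least $m-j$ untouched paths, and the next read can resolve it only by finding the trap. That read raises the potential in expectation by at most

$$\frac1m+\frac{1}{m-j}\Big(1-\frac jm\Big)=\frac2m.$$

No other read raises it. After $n$ reads, the expected number of resolved groups is thus at most $2n/m$. The real run therefore stops within $n$ reads with probability at most $2n/(Km)$. Its expected number of reads is at least

$$\sum_{n\ge0}\Big(1-\frac{2n}{Km}\Big)_+\ge\frac{Km}4,$$

and some member of the family attains this bound.

In both cases, compare with (9) and take $K$ large. □

### A.6 Proof of Theorem 7

We work with the rescaled rewards, which lie in $[0,1-\gamma]$.

**Step 1: invariants.** Initially $L\le\mathcal TL$ and $U_i\ge\mathcal TU_i$. Monotonicity of $\mathcal T$ shows that backups preserve these inequalities. Thus $L$ increases, each $U_i$ decreases, and $0\le L\le V^*\le U_i\le2$. Outside $B$, all functions keep their initial values.

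For the analysis, start a function $F_\beta\equiv\beta$ for every real $\beta\ge0$, and apply the same backups to it. For each $s$, the map $\beta\mapsto F_\beta(s)$ remains convex, nondecreasing, and 1-Lipschitz. Since $L=F_0$ and $U_i=F_{\beta_i}$,

$$0\le\frac{U_i-L}{\beta_i}\le w_i\le1,\qquad w_0\le w_1\le\dots\le w_{J-1}. \tag{10}$$

The output policy satisfies $L\le\mathcal T_{\hat\pi}L$ on all of $S$, so $V^{\hat\pi}\ge L$. Together with the stopping rule, this proves the accuracy claim.

**Step 2: the number of backups.** For each $s$ and $i$, the quantity $U_i(s)-L(s)+\bar\epsilon$ never increases and stays in $[\bar\epsilon,3]$. By (10), it is at most $2\phi_i(s)$. A backup triggered by index $i$ therefore multiplies it by at most $1-\zeta\Delta/2$. Over the entire run, each state is backed up at most

$$\frac{2J\log(3/\bar\epsilon)}{\zeta\Delta} \tag{11}$$

times. In particular, step 1 of the algorithm ends.

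**Step 3: the walk.** Suppose that the algorithm does not stop. Then (10) gives $\bar\epsilon<w_0(x)\le w_{J-1}(x)\le1$. Since $2^{J-1}\bar\epsilon>1$, the required index $i$ exists. Write $\phi=\phi_i$, and note that

$$\phi(x)\le3w_{i-1}(x). \tag{12}$$

No state is stale, so on $B$ we have

$$U_i\le\mathcal T_\pi U_i+\zeta\Delta\phi,\qquad U_{i+1}\ge\mathcal T_\pi U_{i+1}. \tag{13}$$

Subtracting gives $\gamma P_\pi w_i\le w_i+\zeta\phi$. Hence

$$\gamma P_\pi\phi\le(1+\zeta)\phi\quad\text{on }B, \tag{14}$$

and the transition probabilities of the walk sum to at most one.

Let $\mu_d(y)=\mathbb E_x^\pi[\gamma^T;\,T\le d,\ X_T=y]$ and $p_d=\sum_y\mu_d(y)$. The ratios of $\phi$ telescope along a walk, and $\phi=1+\bar\epsilon$ outside $B$. One attempt therefore accepts $y$ with probability

$$\frac{(1+\bar\epsilon)\,\mu_d(y)}{(1+\zeta)^d\,\phi(x)}. \tag{15}$$

**Step 4: comparison with supersolutions.** Let $g\ge0$ be a supersolution. By (13), we have $U_i-g\le\gamma P_\pi(U_i-g)+\zeta\Delta\phi$ on $B$. By (14),

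$$\mathbb E_x^\pi[\gamma^t\phi(X_t);\,t<T]\le(1+\zeta)^t\phi(x).$$

Iterating up to time $T\wedge d$ yields

$$U_i(x)-g(x)\le\sum_y\mu_d(y)\big(\beta_i-g(y)\big)+2\gamma^d+\Delta\big((1+\zeta)^d-1\big)\phi(x).$$

Here $2\gamma^d\le\xi\Delta\bar\epsilon/16$ and $(1+\zeta)^d-1\le\exp(\xi/20)-1\le\xi/16$. Since $\bar\epsilon\le\phi(x)$,

$$U_i(x)-g(x)\le\sum_y\mu_d(y)\big(\beta_i-g(y)\big)+\frac{\xi\Delta\phi(x)}8. \tag{16}$$

First take $g=U_{i-1}$. By (12) and (16),

$$p_d\ge\Big(1-\frac{3\xi}8\Big)w_{i-1}(x)\ge\frac{w_{i-1}(x)}{1+\xi}.$$

Thus

$$\bar\epsilon\le(1+\xi)p_d,\qquad \phi(x)\le6p_d. \tag{17}$$

By (15), each attempt succeeds with probability at least $\exp(-1/20)/6>1/7$. The accepted state has law $\mu_d/p_d$.

Next take $g=W_{B^*}^\lambda$ in the rescaled units, where $B^*$ attains $N_\lambda(\theta\epsilon)<\infty$. By (17), the last term of (16) is at most $\Delta p_d$. Therefore

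$$-\theta\bar\epsilon\le(\beta_i+\Delta)p_d-\lambda\big(p_d-\mu_d(B^*)\big).$$

Using $\beta_i+\Delta\le1+\xi$ and (17), we obtain

$$\frac{\mu_d(B^*)}{p_d}\ge\frac{\lambda-(1+\xi)(1+\theta)}{\lambda}.$$

The counting argument for rule (S) in Appendix A.4 now bounds $\mathbb E|B|$. Taking $\lambda=5$ and $\theta=1$ proves almost sure termination.

**Step 5: running time.** For each $s\in B$ and each of the $J+2$ functions $F$, store the numbers $r(s,a)+\gamma P_aF(s)$ in a binary maximum tree. For each discovered state, store its incoming transitions from $B$. There are at most $|B|KM$ such transitions in total.

A backup costs $O(J\log(2K))$ for the state itself and for each incoming transition. This includes retesting the affected states for staleness. With (11), the total cost of insertions and backups is

$$O\!\left(|B|KM\log(2K)\,\frac{J^2\log(3/\bar\epsilon)}{\zeta\Delta}\right).$$

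Put $\Lambda=\log(2/(\xi\bar\epsilon))$. Then $J=O(\Lambda)$, $d=O(H\Lambda)$, and $1/(\zeta\Delta)=20dJ/\xi^2$, so this cost has the stated order. Greedy actions are read from the trees when needed. Choosing $i$ and sampling then cost $O(J+Md)$ per round in conditional expectation, which is within the same bound. □
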